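# LEARNABILITY OF BOUNDED-DEGREE DISCRETE DYNAMICAL SYSTEMS UNDER UNKNOWN SENSOR NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a dynamical system is measured, errors affect a configuration as well as its successor, and the error rates are unknown and differ between vertices. For a single Boolean function, such input noise makes distribution-free learning impossible (Goldman & Sloan, 1995). We show that one earlier snapshot removes this barrier for deterministic dynamics.

Consider a system with $n$ vertices, finitely many states and in-degree at most $k$. States are read independently by sensors that err with probability at most a known $\bar\eta<1/2$. The graph, the interaction functions, the sensors and the initial distribution are otherwise arbitrary and unknown. From triples of consecutive noisy snapshots, our algorithm learns the system to error $\epsilon$ on the distribution of the true middle configuration. For a fixed state set and $\bar\eta$, it uses $2^{O(k^2)}n^2\log n/\epsilon^2$ samples, and it runs in polynomial time for fixed $k$.

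The order $n^2\log n/\epsilon^2$ is optimal even with known sensors. The exponent $k^2$ is also optimal, although $2^{O(k)}$ suffices with known sensors. Without the earlier snapshot, learning is impossible in general. For symmetric, time-invariant binary noise, we also learn the noise rates and the first transition. In that case two snapshots already identify the system on the support of the initial distribution, though we prove no efficiency bound for two.

## 1 INTRODUCTION

**Background and Motivation.** Contagions in a population and regulation among genes are often modeled by a network whose vertices repeatedly update their states from those of their neighbors. A line of work asks when the update rules can be learned from observed transitions with PAC guarantees (Adiga et al., 2019; Qiu et al., 2024).

Our starting point is the manuscript *Learnability of Discrete Dynamical Systems under High Classification Noise* (Anonymous, n.d.). It learns threshold systems on a known graph from $O(n\log n/\epsilon)$ transitions when each vertex's *successor* state is flipped at its own unknown rate. The preceding configuration must be seen exactly. Along a trajectory, however, the output of one transition is the input of the next, and the same instrument records both. Learning from measured dynamics therefore requires noise on every snapshot.

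**Problem description.** A configuration $\mathcal C_0$ is drawn from an unknown distribution, and an unknown system produces $\mathcal C_1$ and then $\mathcal C_2$. The learner sees all three only through sensors with unknown confusion matrices. It must output a system that maps the *true* $\mathcal C_1$ to the *true* $\mathcal C_2$ with probability at least $1-\epsilon$.

**Challenges.** A cause seen through a poor sensor can look exactly like a weak correlate seen through a good one. The natural remedy is to estimate the sensors first, but they need not be identifiable. For example, the data say nothing about how a sensor reads a state that never occurs. An arbitrary distribution also rules out the rank and separation assumptions that are usual for latent variable models. We ask two questions: 1. *Can a system be learned efficiently when no sensor is trusted?* 2. *What does it cost not to know the sensors?*

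**Our contributions.** Fix the number of states and $0<\bar\eta<1/2$.

- **Efficient learnability.** Every system of in-degree at most $k$ is learnable from $2^{O(k^2)}n^2\log(n/\delta)/\epsilon^2$ noisy triples, in polynomial time for fixed $k$ (Theorem 4.1). The graph is unknown and the functions are arbitrary. The algorithm also applies to a single trajectory (Corollary 4.2). Under symmetric, time-invariant binary noise, it further recovers every noise rate and learns the transition out of $\mathcal C_0$ (Theorem 4.3).
- **The cost of unknown sensors.** For fixed $k$, the sample complexity is $\Theta(n^2\log n/\epsilon^2)$ whether or not the sensors are known. Its dependence on $k$ rises from $2^{O(k)}$ with known sensors to $2^{\Theta(k^2)}$ with unknown ones (Theorem 4.4).
- **The number of snapshots.** Without $\mathcal C_0$, no number of later snapshots suffices in general (Proposition 5.1). Under symmetric, time-invariant binary noise, the law of a noisy pair determines the law of the true pair, for any in-degree (Theorem 5.2).

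Anonymous (n.d.) allows unbounded degree. Our efficient algorithm needs bounded degree, but it drops the assumptions of exact inputs, a known graph, threshold functions, binary states and symmetric noise.

**Related work.** Qiu et al. (2024) learn threshold systems on unknown directed graphs of bounded in-degree from noise-free data. Imani & Braga-Neto (2017) fit noisily observed Boolean networks and their noise parameters by particle-based maximum likelihood, and study consistency empirically.

Input noise is known in learning theory as *attribute noise*. With known rates, one can invert the noise on small sets of coordinates (Shackelford & Volper, 1988; Decatur & Gennaro, 1995). We use this device throughout. Goldman & Sloan (1995) proved that unknown, unequal rates prevent distribution-free learning, and Proposition 5.1 adapts their construction. Later positive results restrict the distribution (Bshouty et al., 2003), or restrict it and output a list of hypotheses (Cheraghchi et al., 2020).

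The use of three observations to identify a hidden variable is classical (Kruskal, 1977; Allman et al., 2009), and it underlies spectral learning of hidden Markov models (Hsu et al., 2012; Sharan et al., 2017). Those results need rank or genericity conditions. Their algorithms also scale with the number of hidden states, which is exponential in $n$ here.

Our lower bounds use the methods of Assouad and Fano (see Yu, 1997). One gadget is a weighted form of the even/odd construction familiar from visual cryptography (Naor & Shamir, 1994).

## 2 PRELIMINARIES

### 2.1 DISCRETE DYNAMICAL SYSTEMS

Let $\mathcal V$ be a set of $n\ge2$ vertices and let $\Sigma=\{0,\dots,r-1\}$, $r\ge 2$, be the state set. A *configuration* is an element of $\Sigma^{\mathcal V}$. A *system* is a map $h=(h_v)_{v\in\mathcal V}$ from configurations to configurations. It has *in-degree at most $k$* if each interaction function $h_v$ depends on at most $k$ vertices, its *parents*. We assume $1\le k\le n$ and pad parent sets to size exactly $k$.

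### 2.2 LEARNING UNDER SENSOR NOISE

**Sensors.** A *sensor* is a column-stochastic $r\times r$ matrix $N$ whose diagonal entries are at least $1-\bar\eta$. It reports state $a$ as $b$ with probability $N(b,a)$. Put $\gamma=1-2\bar\eta>0$.

**The noisy training set.** Let $h^*$ be the true system, of in-degree at most $k$. Draw $\mathcal C_0\sim\mathcal D$, and set $\mathcal C_1=h^*(\mathcal C_0)$ and $\mathcal C_2=h^*(\mathcal C_1)$. A *site* is a pair $i=(v,t)$ with $t\in\{0,1,2\}$. It has true value $\mathcal C_t[v]$ and a sensor $N_i$. A sample consists of the readings of all $3n$ sites, which are independent given the true values.

The learner receives $q$ independent samples and knows only $n,k,r$ and $\bar\eta$. For $t\in\{0,1\}$, define
$$err_t(h)=\Pr[h(\mathcal C_t)\ne\mathcal C_{t+1}].$$
Thus a prediction is wrong if even one vertex is wrong. The goal is $err_1(h)\le\epsilon$ with probability at least $1-\delta$.

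The sensors are *time-invariant* if $N_{(v,t)}$ does not depend on $t$. The noise is *symmetric* if $r=2$ and each sensor flips both states at the same rate. Neither property is assumed unless stated.

**Tables.** A *table* on a set $W$ of sites is a real function on $\Sigma^W$. We write $\|\cdot\|$ for the $\ell_1$ norm and for its induced matrix norm, the largest absolute column sum. A matrix $M_i$ acts on coordinate $i$ of a table, and $M_T=\bigotimes_{i\in T}M_i$. The symbol $|M|$ denotes the entrywise absolute value, and $e_a$ is the point mass at $a$.

Let $P_W$ be the law of the true values on $W$, and let $\hat Q_W$ be the empirical law of their readings. Then $\mathbb E\,\hat Q_W=N_WP_W$.

## 3 CALIBRATION FROM THE PREVIOUS SNAPSHOT

We compute a list of plausible sensors for each site at time 1. A list may contain sensors far from the true one. The main result of this section limits the harm they can do. **Full proofs appear in the Appendix.**

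**Lemma 3.1.** *Every sensor $M$ is invertible, with $\|M^{-1}\|\le1/\gamma$. For sensors $M$ and $N$, the matrix $K=M^{-1}N$ has columns summing to $1$, satisfies $\|K\|\le 1/\gamma$, and has $|K(a,a)|\ge\gamma$ for all $a$.*

**Parameters.** For a target per-vertex error $\alpha\in(0,1)$, set
$$B=(2/\gamma)^{4k},\qquad \xi=\alpha/B^{k+10}.$$
A *grid sensor* has all off-diagonal entries in $\frac{\xi}{2r}\mathbb Z$. Rounding down the off-diagonal entries of $N_i$ gives a grid sensor $N_i^\circ$ with $\|N_i^\circ-N_i\|\le\xi$. The training set is *representative* if $\|\hat Q_W-N_WP_W\|\le\xi$ whenever $|W|\le4k+1$.

**Explanations.** An *explanation* $E$ of a site $i=(v,t)$, $t\ge1$, consists of:

- a set $T$ of $k$ sites at time $t-1$;
- a function $g:\Sigma^T\to\Sigma$;
- a grid sensor $M_j$ for each $j\in T\cup\{i\}$.

Let $\Pi_E$ set to zero all entries of a table in which the value at $i$ equals $g$ of the values on $T$. For a set $U$ of other sites, called *witnesses*, the *residual* is
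$$\mathrm{res}_U(E)=\big\|\Pi_E\,M_{T\cup\{i\}}^{-1}\,\hat Q_{T\cup\{i\}\cup U}\big\|.$$
This is the mass that still violates $g$ after the proposed noise has been removed. The witnesses prevent violations of opposite sign from cancelling. No sensors are proposed for them.

**Plausible sensors.** Let $i$ be a site at time 1. An explanation of $i$ *passes* if $\mathrm{res}_U(E)\le2B\xi$ for every set $U$ of at most $3k$ witnesses, taken from any of the three times. Let $\mathcal L_i$ be the set of sensors $M_i$ that occur in passing explanations of $i$.

**Lemma 3.2 (Domination).** *Suppose the training set is representative, and let $i$ be a site at time $1$. Then $N_i^\circ\in\mathcal L_i$. Moreover, let $M_i\in\mathcal L_i$, and let $W\ni i$ consist of at most $2k+1$ sites at times $1$ and $2$. Then, entrywise,*
$$|M_i^{-1}N_i|\,P_W\le B\,P_W+\Gamma$$
*for a table $\Gamma\ge0$ with $\|\Gamma\|\le B^4\xi$.*

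**Remark 1.** In words, correcting with a wrong but plausible sensor moves almost no mass onto impossible transitions. If both the true sensor and the proposed one make site $i$ a function of the past, the discrepancy between them is offset by an operation on time 0 alone. Such an operation cannot create a combination of values at times 1 and 2 that never occurs.

## 4 LEARNING BASED ON PLAUSIBLE SENSORS

**The algorithm SelfCal.**

1. Compute $\mathcal L_j$ for every site $j$ at time 1.
2. For each vertex $w$, consider all *candidates* $(T,g,M)$. Here $T$ is a set of $k$ sites at time 1, $g:\Sigma^T\to\Sigma$, and $M$ is a grid sensor for $(w,2)$. Each choice of $(M_j)\in\prod_{j\in T}\mathcal L_j$ completes a candidate to an explanation of $(w,2)$.
3. The *score* of a candidate is its largest residual, over all these completions and all sets of at most $k$ witnesses at time 1. Let $h_w$ be the function $g$ of a candidate with least score.

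If a list is empty, the algorithm returns an arbitrary system.

**Intuition of the proof.** By Lemma 3.2, the true function fits under *every* plausible calibration, so its score is small. Conversely, a candidate with a small score fits under the true calibration, which is among the plausible ones. The learner never has to decide which calibration is true.

**Theorem 4.1.** *Let $h^*$ have in-degree at most $k$, and let $\mathcal D$ and the sensors be arbitrary. For $\alpha,\delta\in(0,1)$, with*
$$q=r^{O(k)}\,(2/\gamma)^{O(k^2)}\cdot\frac{\log(n/\delta)}{\alpha^2}$$
*samples, SelfCal returns a system $h$ of in-degree at most $k$ such that, with probability at least $1-\delta$,*
$$\Pr[h_w(\mathcal C_1)\ne\mathcal C_2[w]]\le\alpha\quad\text{for all }w\in\mathcal V.$$
*In particular, $\alpha=\epsilon/n$ gives $err_1(h)\le\epsilon$. The running time is $(n/\alpha)^{O(kr^2)}\log(2/\delta)$, times a factor depending only on $k,r,\gamma$.*

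**Remark 2.** If each $h^*_v$ lies in a known family, such as the threshold functions of a known neighborhood, the search can be restricted to these families. The guarantee is unchanged, and the output lies in the same class.

**Corollary 4.2.** *Suppose that one trajectory $\mathcal C_0,\dots,\mathcal C_{q+1}$ of such a system is read once by time-invariant sensors, with $q$ of the order in Theorem 4.1 for $\alpha=\epsilon/n$. Run SelfCal on its $q$ consecutive triples. With probability at least $1-\delta$, we have $h(\mathcal C_t)=\mathcal C_{t+1}$ for all but at most $\epsilon q$ indices $t\in\{1,\dots,q\}$.*

### 4.1 SYMMETRIC NOISE

Suppose each vertex $v$ is flipped at an unknown rate $\eta_v\le\bar\eta$ in every snapshot. This is the noise of Anonymous (n.d.), applied to inputs as well as outputs.

**Theorem 4.3.** *Under symmetric, time-invariant noise, the following holds with the sample size and running time of Theorem 4.1 for $\alpha=\epsilon/n$. With probability at least $1-\delta$, one can estimate every $\eta_v$ to within $\alpha$ and output a system $h'$ of in-degree at most $k$ with $err_0(h')\le\epsilon$.*

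### 4.2 TIGHTNESS OF THE SAMPLE COMPLEXITY BOUND

**Theorem 4.4.** *Fix $r=2$ and $0<\bar\eta<1/2$. Let $\epsilon\le1/128$ and $\delta\le1/100$. Consider any learner, with unrestricted time and output, that guarantees $err_1\le\epsilon$ with probability $1-\delta$ for in-degree at most $k$ and time-invariant sensors. There are $c,k_0,n_0>0$, depending only on $\bar\eta$, such that:*

*(a) For $k\ge1$ and $n\ge n_0$, it needs at least $c\,n^2\log n/\epsilon^2$ samples, even if the sensors are known.*

*(b) For $k\ge k_0$ and $n\ge k^2$, it needs at least $2^{ck^2}n^2/\epsilon^2$ samples, even if the graph is known.*

Both bounds extend to $r>2$ by leaving states unused.

**Remark 3.** With known sensors, direct inversion needs only $(r/\gamma)^{O(k)}n^2\log(n/\delta)/\epsilon^2$ samples (Appendix A.2). Now fix $r,\bar\eta,\epsilon,\delta$ as above. With known sensors, polynomially many samples suffice for $k=O(\log n)$. With unknown sensors, they suffice **if and only if** $k=O(\sqrt{\log n})$.

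## 5 THE NUMBER OF SNAPSHOTS

Theorem 4.1 concerns the second transition. For general sensors, the first cannot be learned.

**Proposition 5.1.** *For $0<\bar\eta<1/2$, there are two binary threshold systems with four vertices and in-degree $2$, each with an initial distribution and time-invariant sensors, whose entire noisy trajectories have the same law. On one of them, any given learner has $err_0\ge\bar\eta/2$ with probability at least $1/2$. Likewise, on seven vertices, $err_1<\bar\eta/2$ cannot be guaranteed with probability above $1/2$ when the reading of $\mathcal C_0$ is withheld.*

This example uses one-sided errors. Symmetric, time-invariant noise admits no such example.

**Theorem 5.2.** *Let $h^*$ be any map on $\{0,1\}^{\mathcal V}$, let $\mathcal D$ be arbitrary, and let the noise be symmetric and time-invariant with unknown rates below $1/2$. Then the law of the readings of $(\mathcal C_0,\mathcal C_1)$ determines the law of $(\mathcal C_0,\mathcal C_1)$. If the rates are at most $\bar\eta<1/2$, a finite number of noisy pairs, depending only on $n,\bar\eta,\epsilon,\delta$, suffices for $err_0\le\epsilon$ with probability $1-\delta$.*

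## 6 FUTURE WORK

Theorem 5.2 rests on a global counting argument and gives no polynomial bound. Efficient learning from pairs under symmetric noise remains open. Theorem 4.4(b) uses asymmetric sensors and parity functions, so a smaller exponent may be possible for symmetric noise or for threshold systems. Finally, Lemma 3.2 relies on determinism, and we do not know which stochastic dynamics admit a substitute.

## REFERENCES

A. Adiga, C. Kuhlman, M. Marathe, S. S. Ravi, and A. Vullikanti. PAC learnability of node functions in networked dynamical systems. *ICML*, 2019.

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Anonymous. Learnability of discrete dynamical systems under high classification noise. Manuscript, n.d.

N. Bshouty, J. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 2003.

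M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. List learning with attribute noise. arXiv:2006.06850, 2020.

S. Decatur and R. Gennaro. On learning from noisy and incomplete examples. *COLT*, 1995.

S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14:70–84, 1995.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

M. Imani and U. Braga-Neto. Particle filters for partially-observed Boolean dynamical systems. arXiv:1702.07269, 2017.

J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.

M. Naor and A. Shamir. Visual cryptography. *EUROCRYPT*, 1994.

Z. Qiu, A. Adiga, M. Marathe, S. S. Ravi, D. Rosenkrantz, R. Stearns, and A. Vullikanti. Learning the topology and behavior of discrete dynamical systems. *AAAI*, 2024.

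G. Shackelford and D. Volper. Learning $k$-DNF with noise in the attributes. *COLT*, 1988.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 1997.

## A APPENDIX

### A.1 Proofs for Section 3

We use without comment that $B$ is at least each of
$$16,\quad k,\quad \gamma^{-3k},\quad (k+1)\gamma^{-k-1},\quad 2\gamma^{-k-2}.$$
We also use that the matrix norm is multiplicative under tensor products.

**Detailed proof of Lemma 3.1.** For any vector $x$,
$$\|Mx\|\ge\sum_a\Big(M(a,a)|x_a|-\sum_{b\ne a}M(a,b)|x_b|\Big)=\sum_a(2M(a,a)-1)|x_a|\ge\gamma\|x\|.$$
This gives both norm bounds, since $\|N\|=1$. The all-ones row vector is fixed by $M$ and $N$, hence by $K$.

Let $c=Ke_a$, so that $Ne_a=\sum_bc_bMe_b$. Replace column $a$ of $M$ by $Ne_a$. The result $M'$ is again a sensor, and
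$$M'\Big(e_a-\sum_{b\ne a}c_be_b\Big)=c_aMe_a .$$
The left side has norm at least $\gamma$, and the right side has norm $|c_a|$. ∎

**Two estimates.** For an explanation $E$ of $i$, write $K_j=M_j^{-1}N_j$ and define the *ideal residual*
$$\rho_U(E)=\|\Pi_EK_{T\cup\{i\}}P_{T\cup\{i\}\cup U}\|.$$
Suppose the training set is representative and $|U|\le3k$. Then $M^{-1}_{T\cup\{i\}}\hat Q$ is within $B\xi$ of $N_UK_{T\cup\{i\}}P$. The operator $N_U$ commutes with $\Pi_E$, has norm $1$, and has an inverse of norm at most $B$. Therefore
$$\mathrm{res}_U\le\rho_U+B\xi,\qquad \rho_U\le B(\mathrm{res}_U+B\xi).\tag{1}$$

Next, let $|S|\le k+1$ and suppose $\|M_j-N_j\|\le\zeta$ for all $j\in S$. Then $\|K_j-I\|\le\zeta/\gamma$. Replacing the factors one at a time gives
$$\|K_S-I\|\le(k+1)\gamma^{-k-1}\zeta\le B\zeta.\tag{2}$$

**Detailed proof of Lemma 3.2.** Consider the explanation with the true parents, the true function and the sensors $N_j^\circ$. It has $\Pi_EP=0$, so $\rho_U\le B\xi$ by (2). It passes by (1), and hence $N_i^\circ\in\mathcal L_i$.

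Now let $E$ be any passing explanation of $i$. Let $S$ be the union of its set $T$ and the true parent sites of $i$. All sites of $S$ are at time 0, so $S\cap W=\emptyset$. Write $P=P_{S\cup W}$ and split
$$K_TK_iP=F+R,\qquad R=\Pi_EK_TK_iP.$$
The witness set $(S\setminus T)\cup(W\setminus\{i\})$ has at most $3k$ sites. So (1) gives $\|R\|\le3B^2\xi\le B^3\xi$.

For a table $G$ on $S\cup W$, define a table on $W$ by
$$\langle G\rangle(y)=\sum_{x\in\Sigma^S}|G(x,y)|.$$
This operation is subadditive, preserves the norm, and has $\langle P\rangle=P_W$. It has two further properties:

- **(i)** If $A$ acts only on $S$, then $\langle AG\rangle\le\|A\|\langle G\rangle$ entrywise.
- **(ii)** Suppose that, for each $x$, the entries $G(x,\cdot)$ vanish except at one value of site $i$. Then $\langle A_iG\rangle=|A_i|\langle G\rangle$ for every matrix $A_i$, because each entry of $A_iG$ is a sum with at most one nonzero term.

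Property (ii) applies to $P$, since $S$ contains the true parents of $i$. It also applies to $F$, which is supported where site $i$ agrees with $g$.

Lemma 3.1 holds for both $K_j$ and $K_j^{-1}=N_j^{-1}M_j$. Applying (ii) to $P$, and then (i),
$$|K_i|P_W=\langle K_iP\rangle=\langle K_T^{-1}(F+R)\rangle\le\gamma^{-k}\big(\langle F\rangle+\langle R\rangle\big).$$
The diagonal of $|K_i^{-1}|$ is at least $\gamma$. Applying (ii) to $F$, and then (i),
$$\gamma\langle F\rangle\le|K_i^{-1}|\langle F\rangle=\langle K_i^{-1}F\rangle=\langle K_TP-K_i^{-1}R\rangle\le\gamma^{-k}P_W+\langle K_i^{-1}R\rangle .$$
Together these give $|K_i|P_W\le\gamma^{-2k-1}P_W+\Gamma$, where
$$\Gamma=\gamma^{-k}\langle R\rangle+\gamma^{-k-1}\langle K_i^{-1}R\rangle .$$
Finally, $\gamma^{-2k-1}\le B$ and $\|\Gamma\|\le2\gamma^{-k-2}\|R\|\le B^4\xi$. ∎

### A.2 Proofs of the upper bounds in Section 4

**Detailed proof of Theorem 4.1.**

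*Sampling.* The tables with $|W|\le4k+1$ have at most $(3nr+1)^{4k+1}$ entries in total. It suffices to estimate each entry to within $\xi r^{-4k-1}$. By Hoeffding's inequality, the training set is representative with probability at least $1-\delta$ once
$$q\ge\frac{r^{8k+2}}{2\xi^2}\ln\frac{2(3nr+1)^{4k+1}}{\delta}.\tag{3}$$
This has the stated order. Assume from now on that the training set is representative. Fix a vertex $w$ and put $i=(w,2)$.

**Claim A.1.** *The candidate with the true parents, the true function and the sensor $N_i^\circ$ has score at most $B^{k+5}\xi$.*

Fix a completion $E$ and a witness set $U$. Let $W=T\cup\{i\}\cup U$, so that $|W|\le2k+1$, and write $T=\{j_1,\dots,j_k\}$. We show by induction that
$$|K_{j_m}|\cdots|K_{j_1}|P_W\le B^mP_W+\Gamma_m,\qquad \Gamma_m\ge0,\quad\|\Gamma_m\|\le mB^{m+3}\xi .$$
Take $\Gamma_0=0$. For the step, apply the nonnegative matrix $|K_{j_{m+1}}|$ to both sides and use Lemma 3.2. This gives $\Gamma_{m+1}=B^m\Gamma+|K_{j_{m+1}}|\Gamma_m$, whose norm is at most $(m+1)B^{m+4}\xi$.

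We have $|K_TP_W|\le|K_T|P_W$ and $\Pi_EP_W=0$. Hence $\|\Pi_EK_TP_W\|\le\|\Gamma_k\|\le B^{k+4}\xi$. Also $\|(K_i-I)K_TP_W\|\le B^2\xi$ by (2). By (1), the residual is at most $(B^{k+4}+B^2+B)\xi\le B^{k+5}\xi$. This proves the claim.

**Claim A.2.** *Let $(T,g,M)$ be the selected candidate. Put $K_i=M^{-1}N_i$, $z=\mathcal C_2[w]$ and $\hat z=g(\mathcal C_1)$. Then*
$$\mathbb E\sum_{b\ne\hat z}|K_i(b,z)|\le B^{k+7}\xi.\tag{4}$$

By Claim A.1, this candidate has score at most $B^{k+5}\xi$. Complete it with the sensors $N_j^\circ\in\mathcal L_j$, $j\in T$. Take as witnesses $U$ the true parent sites of $i$ outside $T$, and let $W=T\cup\{i\}\cup U$. By (1) and (2),
$$\|\Pi_EK_iP_W\|\le\rho_U(E)+\|K_i(K_T-I)P_W\|\le B(B^{k+5}+B)\xi+B^2\xi\le B^{k+7}\xi.$$
The values on $T\cup U$ determine both $z$ and $\hat z$. So $\|\Pi_EK_iP_W\|$ equals the expectation in (4). This proves the claim.

*Conclusion.* When $\hat z\ne z$, the sum in (4) includes the term $|K_i(z,z)|\ge\gamma$. Therefore $\Pr[\hat z\ne z]\le B^{k+8}\xi\le\alpha$. A union bound over vertices gives the statement on $err_1$.

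There are at most $(2r/\xi+1)^{r^2}$ grid sensors, $n^k$ parent sets, $r^{r^k}$ functions and $(3n+1)^{3k}$ witness sets. An explanation involves $k+1$ sensors, and each table has at most $r^{4k+1}$ entries. Enumeration gives the stated running time. ∎

**Proof of Corollary 4.2.** Let $\mathcal D$ be uniform on the multiset $\{\mathcal C_0,\dots,\mathcal C_{q-1}\}$. Then $\mathbb E\,\hat Q_W=N_WP_W$ still holds. The readings of the $q+2$ configurations are independent, and each affects an entry of $\hat Q_W$ by at most $3/q$. By McDiarmid's inequality, an entry deviates by more than $s$ with probability at most $2e^{-2s^2q/27}$. So 27 times the bound (3) makes the training set representative. The proof of Theorem 4.1 uses nothing else about the data. ∎

**Detailed proof of Theorem 4.3.** Run SelfCal with symmetric grid sensors only. Rounding preserves symmetry, so the preceding proof applies. In the notation of Claim A.2,
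$$\|(N_i-M)e_z\|\le\frac2\gamma\sum_{b\ne\hat z}|K_i(b,z)|.$$
If $\hat z\ne z$, this holds because the right side is at least $2$. If $\hat z=z$, then $N_i-M=M(K_i-I)$ bounds the left side by $\|(K_i-I)e_z\|$. This is at most $2\sum_{b\ne z}|K_i(b,z)|$, because the columns of $K_i$ sum to 1.

Let $\hat\eta_w$ be the flip rate of $M$. Both columns of $N_i-M$ have norm $2|\eta_w-\hat\eta_w|$. Hence (4) gives $|\eta_w-\hat\eta_w|\le B^{k+8}\xi\le\alpha$ for every $w$.

Now fix all sensors to these estimates. For each $v$, let $h'_v$ be the function in an explanation of $(v,1)$ that minimizes $\mathrm{res}_\emptyset$. Representativeness and (2) show that every such explanation satisfies
$$\big|\mathrm{res}_\emptyset(E)-\Pr[g(\mathcal C_0)\ne\mathcal C_1[v]]\big|\le B\xi+2B^{k+9}\xi.\tag{5}$$
The true function has error zero. So the minimizer has error at most $6B^{k+9}\xi\le\alpha$, and $err_0(h')\le\epsilon$. ∎

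*Known sensors.* If the true sensors are used in this last step, for either transition, the right side of (5) becomes $B\xi$. Then $\xi=\alpha/(2B)$ suffices, and (3) gives the bound in Remark 3.

### A.3 Proofs of the lower bounds in Section 4

Write $\eta=\bar\eta$. The sensor FN reads 0 correctly and reads 1 as 0 with probability $\eta$. The sensor FP reads 1 correctly and reads 0 as 1 with probability $\eta$.

**Detailed proof of Theorem 4.4(a).** Let $m=\lfloor n/3\rfloor$, and let $\sigma$ be a permutation of $\{1,\dots,m\}$. For each $j$, vertex $a_j$ has the constant function 0, vertex $s_j$ copies $a_j$, and vertex $w_{\sigma(j)}$ copies $s_j$. Leftover vertices stay at 0. Every sensor flips at rate $\eta$.

Draw $J\in\{0,\dots,m\}$ with $\Pr[J=j]=\beta=5\epsilon/m$ for each $j\ge1$. Initially all states are 0, except that $a_J=1$ if $J\ge1$.

Let $Q_\sigma$ be the law of one sample, and let $Q_0$ be its law given $J=0$. Then
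$$Q_\sigma/Q_0=1+\beta\sum_j(\Lambda_j-1),$$
where $\Lambda_j$ is the likelihood ratio on the three sites $(a_j,0),(s_j,1),(w_{\sigma(j)},2)$. Under $Q_0$, the $\Lambda_j$ are independent, have mean 1, and lie in $[0,\eta^{-3}]$. Thus
$$\mathrm{KL}(Q_\sigma\|Q_0)\le\chi^2(Q_\sigma\|Q_0)\le m\beta^2\eta^{-3}.$$

At most $2^m\lfloor m/2\rfloor!$ permutations lie within Hamming distance $m/2$ of a given one. Greedy selection therefore yields at least $(m/8)^{m/2}$ permutations with pairwise distances above $m/2$.

The law of $\mathcal C_1$ does not depend on $\sigma$, and any two of these systems disagree on it with probability greater than $2\epsilon$. So a successful learner identifies $\sigma$. Fano's inequality gives
$$q\,m\beta^2\eta^{-3}\ge(1-\delta)\tfrac m2\ln\tfrac m8-\ln2,$$
which proves (a). ∎

**Detailed proof of Theorem 4.4(b).** Put
$$d=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad p=\Big(\frac{1-\eta}{1+\eta}\Big)^d\le e^{-2\eta d},\qquad u=\lceil\eta d/2\rceil .$$
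For large $k$, we have $(1-p)^d\ge1/2$ and $\Pr[\mathrm{Bin}(d,\eta)\ge u]\ge1/2$.

*Step 1: two cells with identical readings.* Let $\pi$ be the product law on $\{0,1\}^d$ in which each bit is 0 with probability $\eta/(1+\eta)$. Let $\pi_e$ and $\pi_o$ be its unnormalized restrictions to strings with an even and an odd number of zeros. Then
$$\pi_e-\pi_o=\Big(\frac{e_1-\eta e_0}{1+\eta}\Big)^{\otimes d},\qquad \mathrm{FN}(e_1-\eta e_0)=(1-\eta)e_1 .$$
Set $\omega=\mathrm{FN}^{\otimes d}\pi_o$, and let $\mathbf 1$ be the all-ones string. It follows that
$$\mathrm{FN}^{\otimes d}\pi_e=\omega+pe_{\mathbf1},\qquad\|\omega\|=(1-p)/2.$$
Also $\omega(\mathbf1)=0$, because FN never creates a 1. Let $Z=(1-p)/2+\eta p$, which lies in $[\eta,1/2]$.

A *cell* has $d$ input vertices $x$, a mask vertex $\mu$, and an output vertex with function $\mu\vee f(x)$. It *fires* if $f(x)=1$ at time 0. There are two kinds.

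| | initial law of $x$ | $f(x)=1$ when | input sensors | output sensor |
|---|---|---|---|---|
| quiet | $(\omega+\eta pe_{\mathbf1})/Z$ | $x=\mathbf1$ | exact | FP |
| loud | $((1-\eta)\pi_o+\eta\pi_e)/Z$ | $x$ has an even number of zeros | FN | exact |

Consider the readings of $x$ at time 0 and of the output at time 1. If $\mu=0$, both kinds give the table $(1-\eta)\omega/Z$ with output reading 0, and the table $\eta(\omega+pe_{\mathbf1})/Z$ with output reading 1. If $\mu=1$, both give the sum of these tables with output reading 1. So the two kinds have the same readings in law.

However, a quiet cell fires with probability $\eta p/Z\le p$, while a loud cell fires with probability $\lambda=\eta(1+p)/(2Z)\ge\eta$.

*Step 2: the systems.* A *block* has two groups of $d$ cells, numbered 0 and 1, and three more vertices $a,s,w$. Its size is $2d(d+2)+3\le k^2$. Take $m=\lfloor n/k^2\rfloor$ blocks, and keep leftover vertices at 0 with exact sensors. For $\sigma\in\{0,1\}^m$, define block $j$ as follows.

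- Group $\sigma_j$ is quiet, and the other group is loud.
- Cell inputs and $a_j$ have the constant function 0. Masks have the constant function 1. Vertex $s_j$ copies $a_j$.
- If $s_j=0$, then $w_j$ moves to 0. Otherwise it moves to $\sigma_j$ when fewer than $u$ outputs of group $\sigma_j$ are 1, and to $1-\sigma_j$ when at least $u$ are.
- Masks are read exactly. The sensors of $a_j,s_j,w_j$ flip at rate $\eta$.

Declare $s_j$ and all $2d$ cell outputs to be parents of $w_j$. The graph then has in-degree at most $k$ and does not depend on $\sigma$.

To draw $\mathcal C_0$, choose $J\in\{0,\dots,m\}$ with $\Pr[J=j]=\beta=64\epsilon/m$ for each $j\ge1$. Note that $\Pr[J=0]\ge1/2$. Set $a_j=\mathbb 1[J=j]$ and $s_j=w_j=0$, and set all cell outputs to 1.

Let $\nu$ be $\mathrm{Bernoulli}(\lambda)^{\otimes d}$ conditioned on having at least $u$ ones. In each block, draw a fair bit $\ell_j$. Give group $\ell_j$ all-zero masks, and draw the masks of the other group from $\nu$. Draw the cell inputs as in Step 1. All these draws are independent.

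At time 2, vertex $w_j$ has state $\mathbb 1[J=j]\,\ell_j$, unless $J=j$ and the following event occurs:
$$\mathcal B_j:\quad\ell_j=\sigma_j\text{ and at least }u\text{ quiet cells of block }j\text{ fire}.$$
This event is independent of $J$. Its probability $b$ does not depend on $\sigma$, and $0<b\le2^dp^u\le2^de^{-\eta^2d^2}$.

*Step 3: neighboring systems are hard to distinguish.* Let $\sigma$ and $\sigma'$ differ only at $j$, with sample laws $Q_\sigma$ and $Q_{\sigma'}$. Let $Q^*$ be the sample law obtained when the true value at $(w_j,2)$ is overwritten by $\mathbb 1[J=j]\,\ell_j$.

The law $Q^*$ is the same for $\sigma$ and $\sigma'$. To see this, condition on $J$, the bits $\ell$ and the masks, and apply Step 1 to each cell. The remaining cell readings agree too. Inputs are 0 at times 1 and 2, outputs are 1 at times 0 and 2, and both kinds of cell read these values correctly.

We have $Q_\sigma-Q^*=\beta b(R_1-R_0)$, where $R_1$ and $R_0$ are the original and overwritten sample laws given $\{J=j\}\cap\mathcal B_j$. Let $R$ be the sample law given $\{J=0\}\cap\mathcal B_j$, so that $Q^*\ge bR/2$.

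Changing $J$ from 0 to $j$ affects only the sites $(a_j,0),(s_j,1),(w_j,2)$. Their sensors flip at rate $\eta$, so $R_0,R_1\le\eta^{-3}R$. Hence
$$\chi^2(Q_\sigma\|Q^*)\le2\beta^2b\,\eta^{-6},$$
and the same holds for $\sigma'$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(Q_\sigma^{q},Q_{\sigma'}^{q})\le2\beta\eta^{-3}\sqrt{qb}\le\tfrac12\qquad\text{if }q\le\frac{\eta^6}{16\beta^2b}.\tag{6}$$

*Step 4: no hypothesis fits both.* Let $L_j(h,\sigma)$ be the probability, given $J=j$, that $h(\mathcal C_1)$ is wrong at $w_j$.

With probability at least $1/8$, three things happen in block $j$: $\ell_j=1-\sigma_j$, no quiet cell fires, and at least $u$ loud cells fire. Given this event, the two groups of outputs at time 1 have law $\nu\otimes\nu$. The same statement holds for $\sigma'$. The rest of $\mathcal C_1$ is independent of these outputs and has the same law in both systems.

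So the two conditional laws of $\mathcal C_1$ share a part of mass $1/8$. On this part, $w_j$ moves to $1-\sigma_j$ in one system and to $\sigma_j$ in the other. Thus, for every map $h$,
$$L_j(h,\sigma)+L_j(h,\sigma')\ge1/8.$$

*Step 5: averaging.* Suppose $q$ satisfies (6). Then the learner's expected values of $L_j$ under $\sigma$ and under $\sigma'$ sum to at least $1/16$. Averaging over $\sigma$ yields a system for which $L=\beta\sum_jL_j$ has $\mathbb EL\ge\beta m/32=2\epsilon$.

Since $L\le64\epsilon$, we get $\Pr[L>\epsilon]\ge1/64>\delta$. Since $err_1\ge L$, the learner fails. A successful learner therefore needs
$$q>\frac{\eta^6m^2}{2^{16}\epsilon^2}\,2^{-d}e^{\eta^2d^2}.$$
As $m\ge n/(2k^2)$, this is at least $2^{ck^2}n^2/\epsilon^2$ for $k\ge k_0$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 5.1.** The vertices are $a,b,s,w$, with constant functions $h_a=0$, $h_b=1$ and $h_s=0$. Initially $s=1$ and $w=0$. Let $z$ be a fair bit.

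- In the first system, $h_w=a\wedge s$. Initially $a=z$ and $b\sim\mathrm{FP}\,e_z$. Vertex $a$ has sensor FN.
- In the second, $h_w=b\wedge s$. Initially $b=z$ and $a\sim\mathrm{FN}\,e_z$. Vertex $b$ has sensor FP.

All other sensors are exact. Given $z$, the time-0 readings of $(a,b)$ have law $\mathrm{FN}\,e_z\otimes\mathrm{FP}\,e_z$ in both systems. The next configuration is $(0,1,0,z)$, and all later ones are $(0,1,0,0)$. These are read correctly, so the noisy trajectories have the same law.

The initial configuration $(0,1,1,0)$ has probability $\eta/2$ in both systems, but its successor differs between them. The learner is wrong on it in one of the two systems with probability at least $1/2$.

For the last statement, let $a,b,s$ copy three new, exactly read vertices with constant functions $0,1,0$. Place the initial values above on the new vertices, and start the four old vertices at 0. From time 1 onward, this reproduces the example. ∎

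**Detailed proof of Theorem 5.2.** Let $P$ and $P'$ be the laws of $(\mathcal C_0,\mathcal C_1)$ in two instances with rates $\eta$ and $\eta'$. Suppose their readings have the same law. Put
$$A=\{v:\eta_v>\eta'_v\},\qquad A'=\{v:\eta_v<\eta'_v\}.$$
Cancel the smaller flip at every site. This gives $FP=F'P'$, where $F$ flips the $2|A|$ sites of $A$ and $F'$ flips the $2|A'|$ sites of $A'$, all at rates in $(0,1/2)$.

Fix the values of all other sites. View the resulting slices of $P$ and $P'$ as matrices $p$ and $p'$. Rows are indexed by the values $x$ on the sites of $A$, and columns by the values $y$ on the sites of $A'$. Then
$$Fp=p'F'.\tag{7}$$
We show that $p=p'$. This is clear if $A=A'=\emptyset$. Since $F$ and $F'$ are invertible, we may also assume that both slices are nonzero.

*Counting.* Each column of $Fp$ is zero or strictly positive, and so is each row of $p'F'$. Hence all entries in (7) are positive. So $p$ has a nonzero entry in each of its $4^{|A'|}$ columns, and $p'$ has one in each of its $4^{|A|}$ rows.

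By determinism, each slice has at most one nonzero entry for each of the $2^{|A|+|A'|}$ time-0 values. This forces $|A|=|A'|$, with equality in both counts. So column $y$ of $p$ has a single nonzero entry $p_y$, in some row $\phi(y)$. Likewise, row $x$ of $p'$ has a single nonzero entry $p'_x$, in some column $\psi(x)$. Moreover, every time-0 value occurs in the support of each slice. Equation (7) becomes
$$F(x,\phi(y))\,p_y=p'_x\,F'(\psi(x),y).\tag{8}$$

*Linearity.* Encode states by $\pm1$. Then $\ln F(x,\tilde x)=\text{const}+x^{\top}\Lambda\tilde x$ for a positive diagonal matrix $\Lambda$, whose entries determine the flip rates. Define $\Lambda'$ in the same way for $F'$.

Take logarithms in (8), and center first over uniform $x$ and then over uniform $y$. With $\bar\phi$ and $\bar\psi$ denoting averages, we obtain
$$x^{\top}\Lambda(\phi(y)-\bar\phi)=(\psi(x)-\bar\psi)^{\top}\Lambda'y .$$
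The left side is linear in $x$ and the right side is linear in $y$. So both equal $x^{\top}Ly$ for some matrix $L$, and
$$\Lambda(\phi(y)-\bar\phi)=Ly,\qquad\Lambda'(\psi(x)-\bar\psi)=L^{\top}x .$$
An affine $\pm1$-valued function on a cube is either constant or a signed coordinate. Hence $L$ has at most one nonzero entry in each row and column. These entries form a matching between sites of $A$ and sites of $A'$.

*The matching is perfect.* All time-0 values occur among the pairs $(\phi(y),y)$. So a time-0 coordinate of $\phi$ is neither constant nor a signed time-0 coordinate of $y$. Thus every time-0 site of $A$ is matched to a time-1 site of $A'$. By symmetry, every time-0 site of $A'$ is matched to a time-1 site of $A$. Since $|A|=|A'|$, all sites are matched.

On a matched pair $(s,s')$, we have $|L_{ss'}|=\Lambda_{ss}=\Lambda'_{s's'}$, and both $\phi$ and $\psi$ use the sign of $L_{ss'}$. Therefore $\phi$ is a signed permutation of coordinates that preserves flip rates, and $\psi=\phi^{-1}$. It follows that $F(x,\phi(y))=F'(\psi(x),y)$. Then (8) gives $p_y=p'_x$ for all $x,y$. The supports also coincide, so $p=p'$. This holds for every slice, and hence $P=P'$.

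*Finitely many samples.* For fixed $n$ and $\bar\eta$, the possible pairs $(P,\eta)$ form a compact set, on which the law of the readings is continuous. By the uniqueness just proved, there is a $\kappa>0$ such that readings within total variation $\kappa$ come from true laws within total variation $\epsilon$.

Estimate the law of the readings to within $\kappa/2$, and select an instance whose law of readings is nearest to the estimate. Its system $h$ makes no error under its own pair law, which is within $\epsilon$ of $P$. Hence $err_0(h)\le\epsilon$. ∎
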